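# WHEN DOES LINGERING MAKE A STOCHASTIC RECURSION EFFICIENT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a fixed-step root-finding recursion that samples each iterate until the estimated standard error falls below $\sqrt\alpha$ times the norm of the sample mean. Hashemi, Ghosh, and Pasupathy (2014) left the analysis of this rule open. We assume normal noise with constant covariance, a noiseless recursion that contracts to the root, and a minimum sample size of order $k^p$ at iteration $k$, where $p\ge 0$. Along iterations, the error never attains the canonical Monte Carlo rate, and for $p=0$ the iterates do not converge. The rule lingers at good points, however, so we ask where it is when a simulation budget $t$ runs out. For a Lipschitz function differentiable at its root, the error at that moment is $O_P(t^{-1/2})$ if and only if the dimension is one and $\alpha<\alpha^*\approx0.5855$. In that case we obtain an explicit limit law, which depends on neither the step size nor $p$. In higher dimensions, and for $\alpha>\alpha^*$, the error has exact order $t^{-p/(2p+2)}$.

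## 1 INTRODUCTION AND MOTIVATION

Suppose that the zero $\theta^*$ of $h:\mathbb R^d\to\mathbb R^d$ is sought, and that a simulation returns noisy observations of $h$. Let $\tilde h_m(\theta)$ be the mean of $m$ observations at $\theta$, and $\hat\sigma_m^2(\theta)$ the trace of their sample covariance matrix. A sampling-controlled stochastic recursion takes the steps

$$\theta_{k+1}=\theta_k-\beta^{-1}\tilde h_{M_k}(\theta_k).\tag{1}$$

For sample sizes fixed in advance, Pasupathy et al. (2018) identify the growth rates that make such a recursion efficient. For (1) these rates are geometric, and their admissible range depends on the curvature of $h$. It is therefore attractive to let the data decide, by setting

$$M_k=\inf\{m\ge\gamma_k:\ \hat\sigma_m^2(\theta_k)/m<\alpha\|\tilde h_m(\theta_k)\|^2\},\tag{2}$$

where the floor $\gamma_k$ is constant or grows slowly.

Hashemi, Ghosh, and Pasupathy (2014), hereafter HGP, record a conjecture of Pasupathy and Schmeiser (2010) that rules of this kind give convergent and efficient iterates. HGP analyze two surrogates, in which $\|\tilde h_m(\theta_k)\|$ is replaced by a deterministic sequence or by the unknown $\|h(\theta_k)\|$. They leave the implementable rule open.

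**Remark 1** Rule (2) is rule (4) of HGP with a constant multiplier $a_m$ and a floor as in their (21). Their display (21) has the subscript $M_{k-1}$ on its right-hand side, while the accompanying text describes the fully sequential ratio used in (2). We follow the text.

Related work treats other rules or other questions. The convergence theorems of Byrd et al. (2012) and Bollapragada, Byrd, and Nocedal (2018) use tests involving the true gradient. Shashaani, Hashemi, and Pasupathy (2018) prove almost sure convergence of a trust-region method with sequential sampling and a growing floor. Jastrzębski (2026) shows that a terminating test on the current sample cannot guarantee the relative accuracy that true-gradient analyses need, and instead fixes each sample size before sampling.

Rule (2) has a feature that an iteration count ignores: it spends longest at the best points. A user who interrupts it is thus more likely to find it at a good point than at a typical one. *Can this lingering alone produce the canonical rate, even when the iterates do not converge?*

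The following heuristic suggests the answer. At the root, (2) continues past $n$ observations with probability about $n^{-\lambda}$, where $\lambda$ is a square-root boundary exponent (Breiman 1967, Shepp 1967, Greenwood and Perkins 1983). A step lands within $n^{-1/2}$ of the root with probability about $n^{-d/2}$. Sample sizes should then have tail index

$$\kappa=d/2+\lambda ,$$

and if $\kappa<1$, a single visit should consume a positive fraction of the budget. This is the mechanism of the Dynkin–Lamperti theorem (Feller 1971, Section XIV.3). A similar competition between dimension and holding times is known in subrecoil laser cooling (Bardou et al. 2002).

The closest results on the two ways of counting time concern one-dimensional bisection with tests of power one. Frazier, Henderson, and Waeber (2019) show that their iterates miss the canonical rate, while a sample-size-weighted average comes arbitrarily close to it. Yu, Banerjee, and Ritov (2025) reach it up to logarithms using the most sampled point, and remove the logarithms by randomizing the design and fitting a regression. Those tests are designed to make wrong decisions rare. Near the root, (2) keeps making them, and we use neither averaging nor a fitted model.

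### 1.1 Contributions

We assume normal noise, the contraction conditions of HGP, and $\gamma_k\asymp k^p$ with $p\ge0$.

(1) Along iterations, the error has exact order $k^{-p/2}$, which is never the canonical rate (Theorem 1). For constant multipliers and polynomial floors, this disproves the conjectured efficiency.

(2) At a fixed budget $t$, the error has exact order $t^{-p/(2p+2)}$ if $d\ge2$, or if $d=1$ and $\alpha>\alpha^*$ (Theorem 2).

(3) If $d=1$, $\alpha<\alpha^*$, and $h$ is Lipschitz and differentiable at $\theta^*$, then $\sqrt t$ times the error has an explicit limit law (Theorem 3). This includes $p=0$, where the iterates do not converge. At $\alpha=\alpha^*$ the canonical rate fails.

## 2 NOTATION AND BASICS

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and on the algorithm's parameters. We write $X_t\asymp_P r_t$ if both $X_t/r_t$ and $r_t/X_t$ are bounded in probability as $t\to\infty$. The norm of a measure is its total variation, and $\varphi$ is the standard normal density. The first assumption below holds throughout.

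**Assumption 2.1**

A1 $h$ is measurable, $(\theta-\theta^*)^Th(\theta)\ge l_0\|\theta-\theta^*\|^2$ and $\|h(\theta)\|\le l_1\|\theta-\theta^*\|$ for all $\theta$, where $l_0>0$, and $\beta>l_1^2/(2l_0)$.

A2 The starting point $\theta_1$ is fixed. Observation errors are i.i.d. $N(0,\Sigma)$, within and across iterations, with $\Sigma$ nonsingular and $\sigma^2=\operatorname{tr}\Sigma$.

A3 The $\gamma_k\ge2$ are nondecreasing integers with $ck^p\le\gamma_k\le Ck^p$ for some $p\ge0$.

**Assumption 2.2** $h$ is Lipschitz and is differentiable at $\theta^*$.

**Definition 1** *(Incumbent.)* Let $\Gamma_k=M_1+\dots+M_k$ and $K(t)=\min\{k:\Gamma_k>t\}$. The incumbent at budget $t$ is $\theta(t)=\theta_{K(t)}$. For integer $t$, the number of observations already taken there is $A(t)=t-\Gamma_{K(t)-1}$. Their mean is $\tilde h(t)$, set to zero if $A(t)=0$.

**Definition 2** *(Boundary exponent.)* For $d=1$, put $b=\alpha^{-1/2}$. Let $\lambda=\lambda(\alpha)$ be the principal Dirichlet eigenvalue of $f\mapsto-\frac12(f''-xf')$ on $(-b,b)$. Let $\psi$ be its eigenfunction, extended by zero and normalized to be a probability density.

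On $(-b,b)$, $\psi(x)$ is proportional to Kummer's function ${}_1F_1(-\lambda;\frac12;x^2/2)$. By domain monotonicity, $\lambda$ increases strictly with $\alpha$. It equals $1/2$ at the unique solution $\alpha^*\approx0.5855$ of

$$\sum_{n\ge1}\frac{(2\alpha^*)^{-n}}{(2n-1)\,n!}=1 .$$

In proofs we take $\theta^*=0$. Let $\mathscr F_k$ be the history before sampling at $\theta_k$, and put $\varepsilon_k=\sup_{m\ge\gamma_k}\|\tilde h_m(\theta_k)-h(\theta_k)\|$. This variable is independent of $\mathscr F_k$. By A1 and Doob's inequality for reversed martingales,

$$\|\theta_{k+1}\|\le\rho\|\theta_k\|+\varepsilon_k/\beta,\qquad \mathbb P(\sqrt{\gamma_k}\,\varepsilon_k>x)\le Ce^{-cx^2},\tag{3}$$

where $\rho^2=1-2l_0/\beta+l_1^2/\beta^2<1$. We also use $\|h(\theta)\|\ge l_0\|\theta\|$ and $\gamma_k\le C(j+1)^p\gamma_{k-j}$.

For a single point, $\mathbb P_\mu$ denotes the law of i.i.d. $N(\mu,\Sigma)$ observations $Y_i$, and $M$ denotes rule (2) with floor $\gamma$. We write $\mathbb P^k_\mu$ when $\gamma=\gamma_k$. Constants never depend on $\mu$ or $\gamma$.

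The Helmert variables $\eta_i=\sqrt{(i-1)/i}\,(Y_i-\tilde h_{i-1})$, $i\ge2$, are i.i.d. $N(0,\Sigma)$. The variables $\eta_2,\dots,\eta_m$ are independent of $\tilde h_m$, and

$$Q_m:=(m-1)\hat\sigma_m^2=\sum_{i=2}^m\|\eta_i\|^2,\qquad \tilde h_j=\tilde h_m-\sum_{i=j+1}^m\frac{\eta_i}{\sqrt{i(i-1)}}.\tag{4}$$

Chernoff's bound gives $\mathbb P(Q_m\ge x)\le e^{-cx}$ for $x\ge2m\sigma^2$.

By (4), $w_m(y)=\mathbb P_\mu(M=m\mid\tilde h_m=y)$ does not depend on $\mu$. Let $\phi_m$ be the $N(0,\Sigma/m)$ density. If $\theta_k$ has density $f$, then the density of $\theta_{k+1}$ on $\{M_k=m\}$ is

$$\mathcal P_k^mf(z)=\int w_m(y)\,f(z+y/\beta)\,\phi_m\big(y-h(z+y/\beta)\big)\,dy.\tag{5}$$

Put $W_m=\phi_m(0)\int w_m$. Then $\|\mathcal P_k^mf\|_\infty\le W_m\|f\|_\infty$ and $\mathbb P_\mu(M=m)\le W_m$.

## 3 MAIN RESULTS

We first count time in iterations.

**Theorem 1** Under Assumption 2.1, for every $d$ and $\alpha>0$,
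$$\|\theta_k-\theta^*\|\asymp_Pk^{-p/2}\qquad\text{and}\qquad\Gamma_{k-1}\|\theta_k-\theta^*\|^2\to\infty\ \text{ in probability}.$$
If $p>0$, then $\theta_k\to\theta^*$ a.s. If $p=0$, then $\theta_k$ does not converge to $\theta^*$ even in probability.

Three lemmas are needed for this theorem and the later ones. The first describes long visits.

**Lemma 3.1**

(i) There is $\lambda>0$, equal to $\lambda(\alpha)$ when $d=1$, such that for all $n\ge\gamma$,
$$\mathbb P_\mu(M>n)\le C(\gamma/n)^\lambda e^{-cn\|\mu\|^2}.$$

(ii) Let $d=1$ and $\sigma=1$. There are constants $B_\gamma\in[c,C]$ such that, as $n/\gamma\to\infty$ with $n$ an integer,
$$\big\|(n/\gamma)^\lambda\,\mathbb P_{x/\sqrt n}(M>n,\ \sqrt n\,\tilde h_n\in dy)-B_\gamma\psi(y)\varphi(x-y)\,dy\big\|\to0,$$
uniformly in $\gamma$ and for $x$ in compact sets.

*Proof.* We begin with $\mu=0$ and put $n_j=2^j\gamma$. Except with probability $Ce^{-c2^{j/2}}$, the event $M>n_j$ forces $\|Y_1+\dots+Y_{n_i}\|\le C\sqrt{n_i}$ for all $i\in[j/2,j]$. Given the past, each of these constraints fails with probability at least $c$. This proves (i) at $\mu=0$ for some $\lambda>0$.

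Now let $d=1$ and $\sigma=1$, and interpolate the partial sums by a Brownian motion $S$. The process $e^{-v/2}S(e^v)$ is an Ornstein–Uhlenbeck process with generator $\frac12(f''-xf')$. Let $T_\ell$ be its transition kernel over time $\log\ell$, killed outside $(-b,b)$. By the eigenfunction expansion, the operators $\ell^\lambda T_\ell$, $\ell\ge1$, are uniformly bounded on measures. As $\ell\to\infty$, they converge in operator norm to
$$\pi\mapsto\pi(\psi)\,\psi\varphi\Big/\!\int\psi^2\varphi .$$

Let $\pi_n$ be the law of $\sqrt n\,\tilde h_n$ restricted to $\{M>n\}$. We claim that for $n\ge\gamma$ and $2n\le n'\le4n$,

$$\|\pi_{n'}-\pi_nT_{n'/n}\|\le Cn^{-1/3}\|\pi_n\|+Ce^{-cn^{1/3}}.\tag{6}$$

Except with probability $Ce^{-cn^{1/3}}$, we have $|\hat\sigma_m-1|\le n^{-1/3}$ for $n\le m\le n'$, and $S$ oscillates by at most $n^{1/6}$ on each unit interval of $[n,n']$. In that case, on $\{M>n\}$, the events $\{M>n'\}$ and $\{\max_{[n,n']}|S(v)|/\sqrt v<b\}$ can differ only if this maximum is within $Cn^{-1/3}$ of $b$.

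Given the past up to $n$, that has probability at most $Cn^{-1/3}$. Indeed, on paths confined to $[-b-1,b+1]$, the Girsanov density of the Ornstein–Uhlenbeck process relative to Brownian motion is bounded. Also, Brownian maxima over a time in $[\log2,\log4]$ have uniformly bounded densities. This proves (6).

With $\tilde\pi_j=2^{\lambda j}\pi_{n_j}$, (6) gives
$$\tilde\pi_{j+1}=\tilde\pi_j\,2^\lambda T_2+\Xi_j,\qquad\|\Xi_j\|\le Cn_j^{-1/3}(\|\tilde\pi_j\|+1).$$
Gronwall's inequality yields $\|\tilde\pi_j\|\le C$, so $\|\Xi_j\|\le Cn_j^{-1/3}$. Hence $\tilde\pi_j\to B_\gamma\psi\varphi$ uniformly in $\gamma$, where
$$B_\gamma\int\psi^2\varphi=\pi_\gamma(\psi)+\sum_j\Xi_j(\psi).$$
A last step with ratio in $[2,4]$ reaches a general $n$.

For large $\gamma$ we have $\pi_\gamma(\psi)\ge c$ and $\sum_j\|\Xi_j\|\le C\gamma^{-1/3}$, so $B_\gamma\ge c$. For each of the finitely many other floors, start the iteration at a large $n=n_i$, conditionally on
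$$\{M>n,\ |\sqrt n\,\tilde h_n|<b/2,\ |\hat\sigma_n^2-1|<1/n\}.$$
Under this conditioning, (6) holds from $n$ onward with constants independent of $n$. The event contains a neighborhood of the sample $\sqrt{(n-1)/2}\,(1,-1,0,\dots,0)$, so it has positive probability. Thus $B_\gamma>0$.

Finally, let $\mu$ and $d$ be arbitrary. The likelihood ratio of $n$ observations is $\exp(n\mu^T\Sigma^{-1}\tilde h_n-\frac n2\mu^T\Sigma^{-1}\mu)$. On $\{M>n,\ Q_n\le2n\sigma^2\}$ we have $\|\tilde h_n\|\le C/\sqrt n$, so the ratio is at most $Ce^{-cn\|\mu\|^2}$. On $\{M>n,\ Q_n>2n\sigma^2\}$, either $\|\tilde h_n-\mu\|>\|\mu\|/2$ or $Q_n\ge cn^2\|\mu\|^2$. By independence and Chernoff's bound, this event has probability at most $Ce^{-cn(1+\|\mu\|^2)}$. This proves (i).

In (ii), the likelihood ratio is $\varphi(x-y)/\varphi(y)$, which is bounded on $|y|\le2b$. The region $|y|>2b$ requires $\hat\sigma_n>2$ and contributes at most $n^\lambda e^{-cn}$. □

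The next two lemmas show that iterates cannot concentrate on scales finer than $\gamma_k^{-1/2}$.

**Lemma 3.2** For $0<\epsilon<1<L$,
$$\sup_{\gamma,\,y}\ \sum_{(1+\epsilon)\gamma<m\le L\gamma}w_m(y)<\infty .$$

*Proof.* On $\{M=m\}$ with $m>\gamma$, the test failed at $m-1$. By (4), $\|\tilde h_m\|\le C\sqrt{Q_m}/m$. Hence, for some constant $R$,

$$w_m(y)\le e^{-cm^2\|y\|^2}\qquad(m>\gamma,\ \|y\|>R/\sqrt m).\tag{7}$$

We may therefore assume that $0<\|y\|\le R/\sqrt\gamma$ and that $\gamma$ is large. Constants may now depend on $\epsilon$ and $L$. Condition on $\tilde h_m=y$, and put $u=y/\|y\|$ and $n=\lfloor\epsilon'\gamma\rfloor$, with $\epsilon'\le\epsilon$ chosen below.

On $\{M=m\}$, for $\gamma\le j<m$,
$$\alpha j(j-1)\|\tilde h_j\|^2\le Q_j\le Q_m<\alpha m(m-1)\|y\|^2 .$$
Thus $u^T\tilde h_j\le\|y\|(m-1)/(j-1)$. By (4), the walk
$$X_\ell=r\ell+\gamma\sum_{i=m-\ell+1}^m\frac{u^T\eta_i}{\sqrt{i(i-1)}},\qquad r=\frac{\gamma\|y\|}{\gamma-1}\le\frac{2R}{\sqrt\gamma},$$
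is nonnegative for $\ell\le n$. Its step variances lie in $[c,C]$.

Start any such walk from $x\ge0$, and let $\tau$ be its first negative time. We claim that

$$\mathbb P(\tau>\ell)\le C(1+x)/\sqrt\ell\qquad(1\le\ell\le n).\tag{8}$$

Increasing functions of independent variables are positively correlated (Harris 1960), and a normal variable has bounded mean excess over nonnegative levels. These facts and optional stopping give
$$c\sqrt\ell\,\mathbb P(\tau>\ell)\le\mathbb E[X_\ell;\tau>\ell]\le x+r\,\mathbb E(\tau\wedge\ell)+C .$$
With $H=\max_{\ell\le n}\sqrt\ell\,\mathbb P(\tau>\ell)$, we get $cH\le x+C+4R\sqrt{\epsilon'}H$. Taking $\epsilon'$ small proves (8).

Return to the walk started at zero. Conditioning on $\eta_m$ and using (8) gives
$$\mathbb E[1+\|\eta_m\|^2;\tau>n]\le C/\sqrt\gamma .$$
On $\{\tau>n\}$, the last $n$ terms of $Q_m-\mathbb EQ_m$ equal their sum stopped at $\tau\wedge n$. By Wald's second identity, that stopped sum has second moment at most $C\,\mathbb E(\tau\wedge n)\le C\sqrt\gamma$. The other terms are independent of $\{\tau>n\}$. Hence
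$$\mathbb E[(Q_m-\mathbb EQ_m)^2/m;\ \tau>n]\le C/\sqrt\gamma .$$

Passing the test at $m$ after failing it at $m-1$ also gives
$$0<\sqrt{\alpha m(m-1)}\,\|y\|-\sqrt{Q_m}\le C(1+\|\eta_m\|).$$
So on $\{M=m\}$, the number $\Delta_m=\sqrt{m-1}\,(\sqrt{\alpha m}\,\|y\|-\sigma)$ satisfies
$$|\Delta_m|\le C\big(1+\|\eta_m\|+|Q_m-\mathbb EQ_m|/\sqrt m\big).$$
Combining these bounds, $w_m(y)\le C\gamma^{-1/2}/(1+\Delta_m^2)$.

If $\sqrt{\alpha L\gamma}\,\|y\|\le\sigma/2$, then $\Delta_m^2\ge c\gamma$ throughout the range of $m$. Otherwise, $\sqrt{\alpha m}\,\|y\|$ has increments at least $c/\gamma$. In either case $\sum_m(1+\Delta_m^2)^{-1}\le C\sqrt\gamma$. □

**Lemma 3.3** For $L\ge1$, $\sum_{m>L\gamma}W_m\le CL^{-\lambda}$. Moreover, for every $\delta>0$ there is $C_\delta$ such that the following hold.

(a) For $f\ge0$, $\ \|\sum_m\mathcal P_k^mf\|_\infty\le\delta\|f\|_\infty+C_\delta\gamma_k^{d/2}\|f\|_1$.

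(b) Given $\mathscr F_k$, the law of $\theta_{k+1}$ is the sum of a measure with density at most $C_\delta\gamma_k^{d/2}$ and a measure of mass at most $\delta$.

(c) Given $\mathscr F_k$, the law of $\theta_{k+j}$ is the sum of a measure with density at most $C\gamma_{k+j}^{d/2}$ and a measure of mass at most $2^{-j}$.

*Proof.* On $\|y\|\le R/\sqrt m$ we have $\phi_m(0)\le C\phi_m(y)$. Together with (7), this gives
$$W_m\le C\,\mathbb P_0(M=m)+Ce^{-cm}\qquad(m>\gamma).$$
The first assertion follows from Lemma 3.1(i).

Next, $\sum_{\gamma<m\le(1+\epsilon)\gamma}W_m\to0$ as $\epsilon\to0$, uniformly in $\gamma$. The sum is empty unless $\gamma\ge1/\epsilon$. As $\epsilon\to0$ and $\gamma\to\infty$, the statistic $\sqrt m\|\tilde h_m\|/\hat\sigma_m$ varies by $o_P(1)$ over the window under $\mathbb P_0$, and its value at $\gamma$ has a continuous limit law. Hence $\mathbb P_0(\gamma<M\le(1+\epsilon)\gamma)\to0$.

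Call $m$ *regular* if $m=\gamma$ or $(1+\epsilon)\gamma<m\le L\gamma$. Choose $\epsilon$ and $L$ so that the $W_m$ of the other sizes sum to at most $\delta$. By Lemma 3.2, the regular sizes together have transition density at most $C_\delta\gamma^{d/2}$. This proves (a) and (b). For (c), take $\delta=1/2$ and decompose according to the last step with a regular size. □

Inequality (a) is of the type introduced by Doeblin and Fortet (1937).

*Proof of Theorem 1.* Iterating (3) gives $\mathbb E\|\theta_k\|\le Ck^{-p/2}$. With the Borel–Cantelli lemma, it also gives

$$\|\theta_k\|=O\big(k^{-p/2}\sqrt{\log k}\big)\quad\text{a.s.}\tag{9}$$

By Lemma 3.3(c), $\mathbb P(\|\theta_k\|\le xk^{-p/2})\le Cx^d+2^{1-k}$. Since $\Gamma_{k-1}\ge c(k-1)^{p+1}$, all the claims follow. □

Along iterations, then, the order of the error is set by the floor alone. We now count time in observations. In most cases this does not help.

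**Theorem 2** Let Assumption 2.1 hold. Suppose that $d\ge2$, or that $d=1$ and $\alpha>\alpha^*$. Then
$$\|\theta(t)-\theta^*\|\asymp_Pt^{-p/(2p+2)}.$$
If $d\ge3$, even the best point visited is too far away: $\sqrt t\min_{2\le k\le K(t)}\|\theta_k-\theta^*\|\to\infty$ in probability.

A reduction is used in this proof and the next. Conditionally on $M_1=m$, the iterate $\theta_2$ has a bounded density and a finite mean. Restarting there shifts the budget by $m$ and preserves A3. It suffices to prove the claims under each of these conditional laws. We may thus assume that $\theta_1$ has a bounded density and a finite mean. By Lemma 3.3(a), $\theta_k$ then has density at most $C\gamma_k^{d/2}$.

*Proof of Theorem 2.* Here $\kappa=d/2+\lambda>1$. Lemma 3.1(i) gives

$$\int\mathbb P_{h(z)}(M>n)\,dz\le C\gamma^{-d/2}(\gamma/n)^\kappa\qquad(n\ge\gamma),\tag{10}$$

so $\mathbb EM_k\le C\gamma_k$.

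Put $N=t^{1/(p+1)}$ and $\bar\gamma=N^p$. Always $K(t)\le CN$. By Markov's inequality, the event $G=\{K(t/2)\ge\epsilon N\}$ has probability at least $1-C\epsilon^{p+1}$. It suffices to work on $G$ for fixed $\epsilon$, with constants depending on $\epsilon$. All floors involved are then comparable to $\bar\gamma$.

*The current visit is short.* Let $\lambda_0=\min(\kappa-1,\lambda)$. We claim that

$$\mathbb P(G,\ M_{K(v)}>n)\le C(\bar\gamma/n)^{\lambda_0}\qquad(t/2\le v\le t,\ n\ge\bar\gamma).\tag{11}$$

Let $k_0$ be the first $k\ge\epsilon N$ with $\Gamma_{k-1}>v-2n$. This is an $(\mathscr F_k)$-stopping time. On $G\cap\{n<M_{K(v)}\le2n\}$, we have $K(v)=k_0+j\le CN$ for some $0\le j\le Cn/\bar\gamma$. By Lemmas 3.3(c) and 3.1(i), and by (10),
$$\mathbb P(M_{k_0+j}>n,\ k_0+j\le CN)\le C(\bar\gamma/n)^\kappa+C2^{-j}(\bar\gamma/n)^\lambda .$$
Summing over $j$, and then over dyadic multiples of $n$, proves (11).

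*Lower bound.* Let $v=t-2L\bar\gamma$, and note that $K(v)+1$ is a stopping time. By (11) and Lemma 3.1(i), both $M_{K(v)}$ and $M_{K(v)+1}$ are at most $L\bar\gamma$, except with probability $CL^{-\lambda_0}$. In that case $K(v)+2\le K(t)\le K(v)+CL$. Applying Lemma 3.3(b) to each of these indices,
$$\limsup_{t\to\infty}\mathbb P\big(G,\ \|\theta(t)\|\le x\bar\gamma^{-1/2}\big)\le CL^{-\lambda_0}+CL(\delta+C_\delta x^d).$$
Choose $L$ large, then $\delta$ small, then $x$ small.

*Upper bound.* Let $u_i=2^i\bar\gamma$, and consider all $i\ge i_0$ with $u_i\le t/2$. Except with probability $C2^{-\lambda_0i_0}+C2^{-i_0}$, two properties hold for all these $i$:

- $M_{K(t-u_i)}\le u_i/2$, by (11).
- $\varepsilon_k\le C\sqrt{i/\bar\gamma}$ whenever $K(t-u_i)<k\le K(t)$. This follows from (3), because these are at most $C2^i$ consecutive indices beginning at a stopping time.

The first property gives $K(t-u_{i-1})>K(t-u_i)$, and hence $K(t)-j>K(t-u_{i_0+j})$. The second then gives
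$$\varepsilon_{K(t)-j}\le C\sqrt{(i_0+j)/\bar\gamma}\qquad\text{for }1\le j\le J:=\lfloor\log_2(N/2)\rfloor-i_0 .$$
Iterating (3),
$$\|\theta(t)\|\le C\sqrt{i_0/\bar\gamma}+\rho^J\|\theta_{K(t)-J}\|.$$
The last term is $o_P(\bar\gamma^{-1/2})$ by (9). Since $i_0$ is arbitrary, $\|\theta(t)\|=O_P(\bar\gamma^{-1/2})$.

Finally, the density bound and $t=N\bar\gamma$ give
$$\mathbb P\Big(\min_{k\le CN}\|\theta_k\|\le x/\sqrt t\Big)\le Cx^dN^{1-d/2},$$
which tends to zero if $d\ge3$. □

In the remaining case the two ways of counting time disagree.

**Theorem 3** Let Assumption 2.1 hold with $d=1$.

(i) Let $\alpha<\alpha^*$, and let Assumption 2.2 hold. As $t\to\infty$ through the integers,
$$\left(\frac{A(t)}t,\ \frac{\sqrt{A(t)}\,\tilde h(t)}\sigma,\ \frac{h'(\theta^*)\sqrt t\,(\theta(t)-\theta^*)}\sigma\right)\xrightarrow{\ d\ }\left(U,\ V,\ \frac{V+Z}{\sqrt U}\right).$$
Here $U,V,Z$ are independent, $U\sim\mathrm{Beta}(\frac12-\lambda,\frac12+\lambda)$, $V$ has density $\psi$, and $Z\sim N(0,1)$.

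(ii) If $\alpha=\alpha^*$, then $\theta(t)-\theta^*$ is not $O_P(t^{-1/2})$.

*Proof.* Rescale so that $\sigma=1$ and, in (i), $h'(0)=1$. Now $\kappa=\frac12+\lambda\le1$. We adapt the Laplace transform proof of the Dynkin–Lamperti theorem. The visits are neither independent nor identically distributed, and Steps 1 and 2 supply what replaces those properties.

Let $g_k(m,\cdot)$ be the density of $\theta_k$ on $\{\Gamma_{k-1}=m\}$, defined pointwise by iterating (5). For small $s>0$, put
$$f_k=\sum_me^{-sm}g_k(m,\cdot),\qquad a_k=\|f_k\|_1=\mathbb Ee^{-s\Gamma_{k-1}},\qquad D=\sum_k\gamma_k^\kappa a_k\ge1 .$$
Then $f_{k+1}=\sum_me^{-sm}\mathcal P_k^mf_k$. Iterating Lemma 3.3(a) gives

$$\sum_k\gamma_k^\lambda\|f_k\|_\infty\le CD.\tag{12}$$

Fix $q>1/(p+1)$ with $pq<1$. Since $a_k\le\exp(-cs(k-1)^{p+1})$, the indices $k>s^{-q}$ contribute $o(1)$ to every sum over $k$ in Steps 1–3, and we omit them. For the remaining indices, $s\gamma_k\le Cs^{1-pq}\to0$.

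Telescoping $e^{-s\Gamma_k}$ gives the identity

$$1=\sum_k\int_0^\infty se^{-sv}\int f_k(z)\,\mathbb P^k_{h(z)}(M>v)\,dz\,dv.\tag{13}$$

We also note that
$$w_\gamma(y)=\mathbb P\big(Q_\gamma<\alpha\gamma(\gamma-1)y^2\big)$$
increases with $|y|$ and is at least $1/2$ when $y^2>2/(\alpha\gamma)$. In particular, $\mathbb P_\mu(M=\gamma)\ge1-\varrho$ for some $\varrho<1$ independent of $\mu$ and $\gamma$.

*Step 1: the size of $D$.* Since $\varepsilon_{k-j}$ is independent of $\Gamma_{k-j-1}$, iterating (3) gives
$$\sum_k\gamma_k^{\kappa+1/2}\,\mathbb E[e^{-s\Gamma_{k-1}}|\theta_k|]\le CD .$$
Put $a_k'=\mathbb E[e^{-s\Gamma_{k-1}};\,|\theta_k|\le R_1\gamma_k^{-1/2}]$. For a large constant $R_1$, Markov's inequality yields $\sum_k\gamma_k^\kappa a_k'\ge D/2$.

From $|\theta_k|\le R_1\gamma_k^{-1/2}$, consider two consecutive stops at the floor. The first moves to $\gamma_k^{-1/2}[R_2,R_2+1]$, and the second moves to a point $z$ with $|z|\le\gamma_k^{-1/2}$. For a large constant $R_2$, both moves have weight $w\ge1/2$ and normal density at least $c\sqrt{\gamma_k}$. Therefore
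$$f_{k+2}(z)\ge c\sqrt{\gamma_k}\,a_k'\qquad(|z|\le\gamma_k^{-1/2}).$$

By Lemma 3.1(ii), there is a constant $L_0\ge1$ such that $\mathbb P^{k+2}_{h(z)}(M>v)\ge c(\gamma_k/v)^\lambda$ whenever $v\ge L_0\gamma_k$ and $|z|\le v^{-1/2}$. Inserting both bounds in (13),
$$1\ge c\sum_k\gamma_k^\kappa a_k'\,s\int_{L_0\gamma_k}^{1/s}v^{-\kappa}\,dv .$$
Consequently,

$$D\le Cs^{-\kappa}\quad(\kappa<1),\qquad D\le\frac C{s\log(1/s)}\quad(\kappa=1).\tag{14}$$

This already proves (ii). Let $\mathcal T$ be an independent exponential budget with rate $s$. When $\lambda=1/2$, Lemma 3.1(i) gives $\mathbb E^k_\mu(1-e^{-sM})\le C\sqrt{s\gamma_k}$. By (12) and (14),
$$\mathbb P(|\theta(\mathcal T)|\le x\sqrt s)=\sum_k\int_{|z|\le x\sqrt s}f_k(z)\,\mathbb E^k_{h(z)}(1-e^{-sM})\,dz\le CxsD\to0$$
for every $x$. This is incompatible with $\theta(t)=O_P(t^{-1/2})$. From now on, $\kappa<1$.

*Step 2: the densities are flat at scale $\sqrt s$.* Fix $x>0$, and let $\omega(f)=\sup_{|z-z'|\le x\sqrt s}|f(z)-f(z')|$. We claim that

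$$\sum_k\gamma_k^\lambda\,\omega(f_k)=o(s^{-\kappa}).\tag{15}$$

Write $f_{k+1}=\mathcal S_kf_k+\mathcal R_kf_k$, where $\mathcal S_k$ is the term $m=\gamma_k$ and $\mathcal R_k$ is the rest. Put $\|f\|_{(k)}=\|f\|_\infty+\sqrt{\gamma_k}\|f\|_1$. For $f\ge0$, uniformly in $k$ as $s\to0$,

$$\omega(\mathcal S_kf)\le o(1)\|f\|_{(k)},\qquad\omega(\mathcal R_kf)\le C\omega(f)+o(1)\|f\|_\infty,\qquad\|\mathcal R_kf\|_1\le\varrho\|f\|_1.\tag{16}$$

For the first bound, write
$$\mathcal P_k^\gamma f(z)=\beta\int f(\theta)\,w_\gamma(\beta(\theta-z))\,\phi_\gamma\big(\beta(\theta-z)-h(\theta)\big)\,d\theta,\qquad\gamma=\gamma_k .$$
The function $w_\gamma$ has total variation at most $2$. The function $\phi_\gamma$ is bounded by $\sqrt\gamma$ and is $\gamma$-Lipschitz. So $\omega(\mathcal S_kf)\le Cx\sqrt{s\gamma}\,\|f\|_{(k)}$.

For the second bound, (5) and the Lipschitz continuity of $h$ give
$$\omega(\mathcal R_kf)\le\sum_{m>\gamma}W_m\big[\omega(f)+\|f\|_\infty\min(1,Cx\sqrt{sm})\big].$$
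By Lemma 3.3, $\sum_{m>\gamma}W_m\le C$. Splitting at $L\gamma$ bounds the coefficient of $\|f\|_\infty$ by $Cx\sqrt{Ls\gamma}+CL^{-\lambda}$ for every $L\ge1$. The third bound in (16) follows from the choice of $\varrho$.

For fixed $j<k$, decompose according to the last stop at the floor:
$$f_k=\sum_{i=1}^j\mathcal R_{k-1}\cdots\mathcal R_{k-i+1}\mathcal S_{k-i}f_{k-i}+\mathcal R_{k-1}\cdots\mathcal R_{k-j}f_{k-j}.$$
By (16) and Lemma 3.3(a), the $i$th summand has $\omega\le o(1)\|f_{k-i}\|_{(k)}$. By Lemma 3.3(a) with $\delta=\varrho$, the last term has supremum at most $Cj\varrho^j\|f_{k-j}\|_{(k)}$. Multiply by $\gamma_k^\lambda$, sum over $k$, and use (12):
$$\sum_k\gamma_k^\lambda\omega(f_k)\le\big[o(1)+C(j+1)^{p+1}\varrho^j\big]D+O(1),$$
where $o(1)$ and $O(1)$ may depend on $j$. Using (14), let $s\to0$ and then $j\to\infty$. This proves (15).

*Step 3: the renewal measure.* Let $\nu_z$ place mass $\sum_kB_{\gamma_k}\gamma_k^\lambda g_k(m,z)$ at each integer $m\ge0$. Its Laplace transform is $\hat\nu_z(s)=\sum_kB_{\gamma_k}\gamma_k^\lambda f_k(z)$. By (12), (14) and (15),

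$$\sup_z\hat\nu_z(s)\le Cs^{-\kappa},\qquad\sup_{|z|\le x\sqrt s}|\hat\nu_z(s)-\hat\nu_0(s)|=o(s^{-\kappa}).\tag{17}$$

In (13), the range $v<\gamma_k$ contributes at most
$$\sum_ks\gamma_ka_k\le s^\kappa D\max_k(s\gamma_k)^{1-\kappa}=o(1).$$
In the remaining range, substitute $v=u/s$ and $z=x\sqrt s$. By Lemma 3.1(i), (12) and (14), the integrand, summed over $k$, is at most $Ce^{-u}u^{-\lambda}e^{-cux^2}$. This is integrable over $(0,\infty)\times\mathbb R$ because $\kappa<1$. For fixed $(u,x)$, Lemma 3.1(ii) and (17) show that the integrand equals
$$s^\kappa\hat\nu_0(s)\,e^{-u}u^{-\lambda}(\psi*\varphi)(x\sqrt u)+o(1).$$
Since $\psi*\varphi$ is a probability density, dominated convergence gives
$$s^\kappa\hat\nu_0(s)\int_0^\infty e^{-u}u^{-\kappa}\,du\to1 .$$

Pointwise convergence of Laplace transforms on $(0,\infty)$ implies vague convergence of the measures (Feller 1971, Section XIII.1, Theorem 2a). With (17), we obtain for each fixed $x$

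$$t^{-\kappa}\nu_{x/\sqrt t}(t\,dv)\ \to\ \frac{\sin\pi\kappa}\pi\,v^{\kappa-1}\,dv\quad\text{vaguely on }[0,\infty).\tag{18}$$

By (17), the masses of $[0,1]$ are bounded uniformly in $x$.

*Step 4: the limit law.* Let $\chi$ be continuous with compact support in $(0,\infty)\times\mathbb R^2$. Decompose according to $K(t)=k$ and $\Gamma_{k-1}=m$, and write $n=t-m$:
$$\mathbb E\,\chi\Big(\tfrac{A(t)}t,\sqrt{A(t)}\,\tilde h(t),\sqrt t\,\theta(t)\Big)=\int\frac{dx}{\sqrt t}\sum_k\sum_{m<t}g_k\Big(m,\tfrac x{\sqrt t}\Big)\,\mathbb E^k_{h(x/\sqrt t)}\Big[\chi\big(\tfrac nt,\sqrt n\,\tilde h_n,x\big);\,M>n\Big].$$
Only terms with $k\le Ct^{1/(p+1)}$ and $n\ge ct$ contribute, so $n/\gamma_k\to\infty$ uniformly. By Lemma 3.1(ii), (18) and bounded convergence, the right-hand side tends to
$$\int_0^1\!\!\iint\chi(u,y,x)\,\frac{\sin\pi\kappa}\pi\,u^{-\kappa}(1-u)^{\kappa-1}\,\psi(y)\,\sqrt u\,\varphi(x\sqrt u-y)\,dx\,dy\,du .$$
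This equals $\mathbb E\,\chi(U,V,(V+Z)/\sqrt U)$. The limit measure has total mass one, so the vague convergence is convergence in distribution. □

Theorems 2 and 3 together answer our question.

**Corollary 4** Under Assumptions 2.1 and 2.2, $\|\theta(t)-\theta^*\|=O_P(t^{-1/2})$ if and only if $d=1$ and $\alpha<\alpha^*$.

Theorem 3(i) has two further consequences. First,
$$\sqrt{A(t)}\,\big(h(\theta(t))-\tilde h(t)\big)/\sigma\xrightarrow{\ d\ }N(0,1).$$
The ordinary normal confidence interval for $h(\theta(t))$, computed from the unfinished sample, is therefore asymptotically exact, although both the point and the sample size were selected by the data.

Second, $\mathbb EU^{-1/2}=\infty$, so Fatou's lemma gives $\sqrt t\,\mathbb E|\theta(t)-\theta^*|\to\infty$. The canonical rate holds in probability but not in mean.

## 4 CONCLUDING REMARKS

Under our assumptions, the relative-width rule is never efficient along iterations. Interrupted at a fixed budget, it attains the canonical rate exactly when the problem is scalar and the rule waits for a $t$-statistic above a threshold exceeding $(\alpha^*)^{-1/2}\approx1.307$. In that regime the step size and the floor disappear from the limit law. One-dimensional evidence for the rule therefore says little about its asymptotic behavior in higher dimensions.

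Our proofs use normality, a constant covariance, and a constant multiplier in (2). We have not treated other noise laws or multipliers that grow with the sample size. At $\alpha=\alpha^*$, we have shown only that the canonical rate fails, and the exact rate there remains open.
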